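# Minimax-Optimal Bandit Exploration with Soft Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of stochastic bandits whose reward function has bounded norm in the space induced by the tree neural tangent kernel on $\mathbb S^{d-1}$, when the action sets may change in response to the past. Iwazaki and Suzumura obtained regret $O(\sqrt T\ln^dT)$ for this problem, with a number of soft trees polynomial in the horizon and in the number of actions. We give an upper confidence bound algorithm that uses $O(\ln^{d-1}T)$ soft trees and has regret $O(\sqrt{T\ln^dT\,\ln\ln T})$. We also prove a lower bound of the same order, including the iterated logarithm. The main tool is a packing bound for points separated by a shrinking family of bounded polynomials.

## 1 Introduction

A bandit algorithm with many actions needs a reward model to carry information from one action to another. Iwazaki and Suzumura [7] showed that an ensemble of soft decision trees can serve as this model with a provable guarantee. They assume that the reward lies in the reproducing kernel Hilbert space (RKHS) of the tree neural tangent kernel (TNTK) [9], and they bound its maximum information gain by $\gamma_T=O(\ln^dT)$. Their main theorem [7, Theorem 3.3] gives their algorithm, ST-UCB, regret $O(\gamma_T\sqrt T)=O(\sqrt T\ln^dT)$ for changing action sets.

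This paper finds the optimal rate for the same problem:
$$\Theta\Big(\sqrt{T\,\ln^dT\,\ln\ln T}\Big).$$
One factor $\sqrt{\gamma_T}$ in the earlier bound is the confidence width of a regression fitted to adaptively collected data. We avoid this regression. Our algorithm transfers each reward to one of a few reference points, called anchors, and constrains the ensemble by the averages collected there. The main difficulty is to prove that few anchors are needed, whatever the environment does.

**Related works.** For action sets chosen in advance, regret $\sqrt{T\gamma_T}$ is attainable up to further powers of $\ln T$ [2, 18], and Li et al. [12] sharpened these powers for linear models. These arguments need the action sets to be independent of the noise. Under adaptive designs, the $\sqrt{\gamma_T}$ confidence width cannot be removed for general kernels [5, 11].

For $N$-dimensional linear models with $K\ge N$ adaptively chosen actions per step, the best bounds we know are $O(N\sqrt{T\ln T})$ [20] and $O(N^{3/4}(\ln K)^{1/4}\sqrt T\ln T)$ [8]. Jin [8] also proves a lower bound of order $N^{3/4}\sqrt T$. Our rate therefore cannot come from a general theorem on linear bandits.

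For a constant action set, Iwazaki [6] proved a lower bound for the squared exponential kernel on the sphere. Ma and Scarlett [13] proved an $\Omega(\sqrt{T\gamma_T/\ln T})$ bound for general kernels.

**Contributions.**

- In Sec. 3.1, we introduce anchored soft tree UCB (AST-UCB). Its ensemble has $O(\ln^{d-1}T)$ trees, regardless of the number of actions or the conditioning of their kernel matrix.
- In Sec. 3.2, we bound a sequential packing number of the TNTK (Theorem 3.1). From it we derive confidence bounds (Theorem 3.2) and the regret upper bound (Theorem 3.3). Theorem 3.4 gives the matching lower bound.
- In Sec. 4, we compare our rate with that of ST-UCB and with those implied by the results above.

## 2 Preliminaries

**Problem setting.** Let $\mathcal X\subset\mathbb S^{d-1}$ be finite. At step $t\in[T]$, the environment offers a nonempty set $\mathcal X_t\subset\mathcal X$, which may depend on the unknown reward function $f$ and on the whole past. The learner picks $x_t\in\mathcal X_t$ and observes $y_t=f(x_t)+\xi_t$. The regret is
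$$R_T=\sum_{t=1}^T\Big[\max_{x\in\mathcal X_t}f(x)-f(x_t)\Big].$$

**Soft tree ensemble.** A soft tree is a perfect binary tree of depth $\mathcal D$. An internal node with split parameter $w\in\mathbb R^d$ sends an input $x$ to the left with probability $\chi(w^\top x)$, where $\chi(z)=\frac12\operatorname{erf}(\alpha z)+\frac12$. Each leaf carries a real value, and the tree outputs the expected value of the leaf reached. An ensemble of $M$ trees outputs the sum of their outputs divided by $\sqrt M$.

We fix $d\ge2$, $\mathcal D\ge2$ and $\alpha>0$, and take $T\ge3$. Implied constants depend only on $(d,\alpha,\mathcal D)$ unless stated otherwise.

**Tree neural tangent kernel.** On the sphere, the TNTK of [9], as written in [7, Eq. (16)], equals $\kappa(x^\top\tilde x)$ with
$$\kappa(s)=\frac{\mathrm d}{\mathrm ds}\Big[s\Big(\frac12+\frac1\pi\arcsin(rs)\Big)^{\mathcal D}\Big],\qquad r=\frac{\alpha^2}{\alpha^2+1/2}\in(0,1).\tag{1}$$
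We write $\|\cdot\|_{\rm TNTK}$ for its RKHS norm on $\mathbb S^{d-1}$ and $\mathcal B(A)$ for the closed ball of radius $A$. With $\bar k=\sqrt{\kappa(1)}$, every $g\in\mathcal B(A)$ satisfies $\|g\|_\infty\le A\bar k$.

For a polynomial $P$, we write $|P|_1$ and $|P|_2$ for the $\ell_1$ and $\ell_2$ norms of its monomial coefficients.

## 3 Anchored UCB strategy for soft tree ensembles

### 3.1 Proposed algorithm: AST-UCB

The inputs are $T$, a norm bound $B>0$, a noise level $\sigma>0$ and $\delta\in(0,1)$. Set
$$\varepsilon_\ell=2^{-\ell}\cdot4B\bar k\quad(\ell\ge0),\qquad \eta=\varepsilon_0/(128T).$$

**Initialization.** The algorithm fixes the split parameters once and learns only the leaf values.

**Lemma 3.1** (Small ensemble). *There are $M=O(\ln^{d-1}T)$ trees with fixed split parameters, and a possibly degenerate ellipsoid of leaf values, such that the resulting class $\mathcal F$ of ensembles has Hausdorff distance at most $\eta$ from $\mathcal B(B)$ in the supremum norm on $\mathbb S^{d-1}$.*

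The proof is in Appendix B.1. Let $m=O(\ln^dT)$ be the bound of Theorem 3.1 below, rounded up, for $A=2+T/(4\bar k)$ and $\zeta=1/64$. Let $L$ be the least nonnegative integer with
$$\varepsilon_L\le\varepsilon_*:=\max\Big\{\frac{\varepsilon_0}{T},\ \sigma\sqrt{\frac{m\ln(32m/\delta)}{T}}\Big\}.$$
Then $\varepsilon_\ell>\varepsilon_0/T=128\eta$ for $0\le\ell<L$. For these $\ell$, define
$$n_\ell=\big\lceil2048\,\sigma^2\varepsilon_\ell^{-2}\ln(2\cdot4^{L-\ell}m/\delta)\big\rceil .$$

**Learning.** Each level $\ell<L$ keeps a list $\mathcal Z_\ell$ of anchors, initially empty. An anchor $z$ is a point together with a list of real numbers, its records. It is *full* when it has $n_\ell$ records, and $\bar y_z$ then denotes their mean. The current confidence sets are $\mathcal F_0=\mathcal F$ and
$$\mathcal F_{\ell+1}=\{h\in\mathcal F_\ell:\ |h(z)-\bar y_z|\le\varepsilon_\ell/8\ \text{ for every full }z\in\mathcal Z_\ell\}.$$
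When $\mathcal F_\ell\neq\emptyset$, define
$$\operatorname{wid}_\ell(x)=\max_{h,h'\in\mathcal F_\ell}|(h-h')(x)|,\qquad \operatorname{dist}_\ell(x,z)=\max_{h,h'\in\mathcal F_\ell}|(h-h')(x)-(h-h')(z)|.$$
Thus $\operatorname{dist}_\ell(x,z)$ is small when the reward difference between $x$ and $z$ is known accurately.

**UCB-based selection of $x_t$.** The level $\ell(x)$ of a point is the largest $\ell\le L$ such that $\mathcal F_\ell\ne\emptyset$ and $\operatorname{wid}_j(x)\le\varepsilon_j$ for all $j\le\ell$. It exists because $\operatorname{wid}_0(x)\le2(B\bar k+\eta)\le\varepsilon_0$. The index of $x$ is
$$U(x)=\max_{h\in\mathcal F_{\ell(x)}}h(x).$$

**Algorithm 1 (AST-UCB).** For $t=1,\dots,T$:

1. Receive $\mathcal X_t$, choose $x_t\in\arg\max_{x\in\mathcal X_t}U(x)$, and set $\ell=\ell(x_t)$.
2. If $\ell=L$ or $\mathcal F_{\ell+1}=\emptyset$, play $x_t$ and move to step $t+1$ without an update.
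3. Otherwise, let $z$ be the first anchor in $\mathcal Z_\ell$ with $\operatorname{dist}_\ell(x_t,z)\le\varepsilon_\ell/16$. If there is none, append the new anchor $z=x_t$ to $\mathcal Z_\ell$.
4. Pick any $h\in\mathcal F_\ell$, play $x_t$, and give $z$ the record $y_t+h(z)-h(x_t)$.

The quantities $\operatorname{wid}_\ell$, $\operatorname{dist}_\ell$ and $U$ are found by optimizing linear functions over an ellipsoid cut by the anchor constraints.

Opening a new reference point when an action is not yet covered follows the zooming algorithms of [10, 16], although there the metric is fixed in advance. Accuracy levels go back to [2], and accuracy-dependent failure probabilities appear in [1, 12].

### 3.2 Theory of AST-UCB

**Assumptions.** We use the model of [7, Assumption 3.1].

**Assumption 3.1.** *The reward satisfies $f\in\mathcal B(B)$. Conditionally on the past and on $(\mathcal X_t,x_t)$, the noise satisfies $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.*

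**Sequential packing number of TNTK.** The distance between two anchors shrinks as the algorithm learns, so anchors are only known to be separated at the moment of creation. The next definition captures this.

**Definition 3.1.** A sequence $z_1,\dots,z_m$ is *sequentially $\zeta$-separated* by a function class $\mathcal G$ if, for every $i<j$, some $g\in\mathcal G$ satisfies
$$\max_{l\le j}|g(z_l)|\le1\quad\text{and}\quad|g(z_j)-g(z_i)|\ge\zeta .$$

The function $g$ may depend on both indices and may be very large at later points. The definition combines the ordering used in the eluder dimension [15] with a distance in the style of Dubiner [3].

**Theorem 3.1** (Sequential packing number of TNTK). *Let $A\ge2$ and $\zeta\in(0,1]$. Every sequence in $\mathbb S^{d-1}$ that is sequentially $\zeta$-separated by $\mathcal B(A)$ has length at most $C\ln^dA$, where $C$ depends only on $(d,\alpha,\mathcal D,\zeta)$.*

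Appendix A.3 derives this from the following lemma, which is proved in Appendix A.2.

**Lemma 3.2** (Sequential packing for polynomials). *Let $q,n\ge1$ be integers and $\zeta\in(0,1]$. Every sequence in $[-1,1]^q$ that is sequentially $\zeta$-separated by $\{P:\deg P\le n,\ |P|_1\le e^n\}$ has length at most $C_{q,\zeta}\,n^{q+1}$.*

**Confidence bound.** Write $U_t$ and $\ell_t(\cdot)$ for the index and the level at the start of step $t$.

**Theorem 3.2** (Anchored confidence bounds). *Under Assumption 3.1, there is a random level $\ell^*\in\{0,\dots,L\}$ with $\mathbb P(\ell^*=\ell)\le\delta4^{\ell-L}$ for every $\ell<L$, such that the following holds. The set $\mathcal F_{\ell^*}$ is never empty, and for all $t\in[T]$ and $x\in\mathbb S^{d-1}$,*
$$-\varepsilon_{\ell^*}-\eta\ \le\ U_t(x)-f(x)\ \le\ \max\{\varepsilon_{\ell_t(x)},\varepsilon_{\ell^*}\}+\eta.\tag{2}$$

The proof, in Appendix B.3, takes a union bound over anchors only. Their number is controlled by the next lemma, which is proved in Appendix B.2.

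**Lemma 3.3** (Number of anchors). *On every run of Algorithm 1, no full anchor receives another record, and each level has at most $m$ anchors.*

**Regret upper bound of AST-UCB.** The last two statements yield our main theorem. Its proof is in Appendix C.

**Theorem 3.3.** *Under Assumption 3.1, for every finite $\mathcal X\subset\mathbb S^{d-1}$ and every environment, AST-UCB satisfies, with probability at least $1-\delta$,*
$$R_T\le C\Big(\sigma\sqrt{T\,\ln^dT\,\ln\frac{e\ln T}{\delta}}+B\ln^dT\Big),$$
*where $C$ depends only on $(d,\alpha,\mathcal D)$. The same bound holds for $\mathbb E R_T$.*

**Regret lower bound.** The following theorem is proved in Appendix D.

**Theorem 3.4.** *There are $c=c(d,\alpha,\mathcal D)>0$ and $T_0=T_0(d,\alpha,\mathcal D,B/\sigma)$ such that the following holds for $T\ge T_0$ and independent $\mathcal N(0,\sigma^2)$ noise. There are a set $\mathcal X\subset\mathbb S^{d-1}$ with $|\mathcal X|\le T^3$ and a rule that chooses $\mathcal X_t$ from the past actions and rewards, such that for every algorithm some $f\in\mathcal B(B)$ gives*
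$$\mathbb P\Big(R_T\ge c\,\sigma\sqrt{T\,\ln^dT\,\ln\ln T}\Big)\ge\frac15 .$$

Take $\delta=1/2$ in Theorem 3.3 and recall that $R_T\ge0$. For fixed $B$ and $\sigma$, the minimax expected regret, in the worst case over $\mathcal X$, is therefore $\Theta(\sigma\sqrt{T\ln^dT\,\ln\ln T})$.

## 4 Comparison of AST-UCB and existing algorithms

**Comparison of regret.** Truncating the TNTK at degree $O(\ln T)$ gives a linear model of dimension $N\asymp\ln^{d-1}T$. The middle three rows below substitute this dimension, and polynomially many actions, into the cited linear bandit bounds.

| Method | Action sets | Regret divided by $\sqrt T$ |
|---|---|---|
| ST-UCB [7] | adaptive | $(\ln T)^{d}$ |
| Feel-Good Thompson sampling [20] | adaptive | $(\ln T)^{d-1/2}$ |
| Repair-Geo [8] | adaptive | $(\ln T)^{(3d+2)/4}$ |
| VCL-SupLinUCB [12] | chosen in advance | $(\ln T)^{(d+1)/2}\operatorname{poly}(\ln\ln T)$ |
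| **AST-UCB, and the lower bound** | adaptive | $(\ln T)^{d/2}(\ln\ln T)^{1/2}$ |

The last rate is the smallest for every $d\ge2$. Since $\gamma_T=O(\ln^dT)$, Theorem 3.4 also shows that regret $O(\sqrt{T\gamma_T})$ is impossible here. In contrast, Ma and Scarlett [13] attain that rate for several analytic kernels with a constant action set.

Our lower bound uses $\Theta(\ln^{d-1}T)$ adaptively placed actions per step. We do not claim optimality for constant action sets, for sets chosen in advance, or for sets of bounded size (see [4] for the last case).

**Comparison of ensemble size.** The guarantee for ST-UCB requires $M$ to be polynomial in $T$, in $|\mathcal X|$, and in the inverse of the least eigenvalue of the kernel matrix on $\mathcal X$. AST-UCB needs $M=O(\ln^{d-1}T)$. The training procedures differ: ST-UCB runs gradient descent from a random start, whereas AST-UCB uses prescribed splits and solves convex programs over the leaves.

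## 5 Conclusion and future direction

We have determined, up to a constant factor, the minimax regret of soft tree bandits with changing action sets. The result concerns the dependence on $T$. The constant from our proof of Lemma 3.2 is doubly exponential in the dimension, and the ensemble of Lemma 3.1 has nearly flat splits and large leaf values. It remains open to improve these constants and to reach the optimal rate with an ensemble trained by gradient descent.

## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[2] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

[3] M. Dubiner. The theory of multi-dimensional polynomial approximation. J. Anal. Math., 1995.

[4] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[5] H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

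[6] S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940, 2026.

[7] S. Iwazaki and S. Suzumura. No-regret bandit exploration based on soft tree ensemble model. NeurIPS, 2024.

[8] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[9] R. Kanoh and M. Sugiyama. A neural tangent kernel perspective of infinite tree ensembles. ICLR, 2022.

[10] R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.

[11] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.

[12] Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.

[13] C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

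[14] P. Nevai. Géza Freud, orthogonal polynomials and Christoffel functions. A case study. J. Approx. Theory, 1986.

[15] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[16] A. Slivkins. Contextual bandits with similarity information. JMLR, 2014.

[17] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[18] M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.

[19] V. P. Zaharjuta. Transfinite diameter, Čebyšev constants, and capacity for compacta in $\mathbb C^n$. Math. USSR-Sbornik, 1975.

[20] T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.

## A Sequential packing number of TNTK

### A.1 Power series of TNTK

**Lemma A.1.** *We have $\kappa(s)=\sum_{j\ge0}b_js^j$ on $[-1,1]$, with $2^{-\mathcal D-2}r^j/(j+1)\le b_j\le(j+1)r^j$.*

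*Proof.* Write $(\frac12+\frac1\pi\arcsin z)^{\mathcal D}=\sum_jc_jz^j$, so that $b_j=(j+1)c_jr^j$ by (1). The $c_j$ are nonnegative and sum to $1$, which gives the upper bound.

For odd $j=2i+1$, the coefficient of $z^j$ in $\arcsin z$ is $\binom{2i}{i}4^{-i}/j\ge j^{-2}$. Keeping one term of the $\mathcal D$-fold product gives $c_j\ge2^{1-\mathcal D}\pi^{-1}j^{-2}$ for odd $j$, and $c_j\ge2^{2-\mathcal D}\pi^{-2}(j-1)^{-2}$ for even $j\ge2$. Finally, $c_0=2^{-\mathcal D}$. In every case $c_j\ge2^{-\mathcal D-2}(j+1)^{-2}$. ∎

For a multi-index $a\in\mathbb N^d$, put $\beta_a=b_{|a|}|a|!/a!$. The kernel equals $\sum_a\beta_ax^a\tilde x^a$, so the feature representation of an RKHS [17, Theorem 4.21] gives
$$\mathcal B(A)=\Big\{\sum_a\vartheta_a\sqrt{\beta_a}\,x^a:\ \|\vartheta\|_2\le A\Big\}.\tag{3}$$
For $g\in\mathcal B(A)$, let $g_n$ be the part of such an expansion with $|a|\le n$. By Cauchy–Schwarz,
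$$\|g-g_n\|_\infty\le A\Big(\sum_{j>n}b_j\Big)^{1/2},\qquad|g_n|_1\le A\Big(\sum_{j\le n}b_jd^j\Big)^{1/2}\le A\bar k\,d^{n/2}.\tag{4}$$
Since $\beta_a\ge b_{|a|}$, every polynomial $P$ of degree at most $n$ satisfies
$$\|P\|_{\rm TNTK}\le|P|_1\max_{j\le n}b_j^{-1/2}\le|P|_1\,e^{O(n+1)}.\tag{5}$$

### A.2 Proof of Lemma 3.2

**Proof sketch.** We weight the points so that each one doubles a regularized Gram determinant. Each point then has an extremal polynomial. If its weighted values at the earlier points are spread out, squaring it shows that the determinant grows fast when the degree doubles. If they concentrate at one earlier point, separation shows that the determinant grows fast under a small increase of the degree. Lemma A.2 limits both kinds of growth.

Fix $u_1,\dots,u_m\in[-1,1]^q$. For an integer $J\ge1$, let $\phi_J(u)=(u^a)_{|a|\le J}$, a vector of length $N_J=\binom{J+q}{q}$. For positive weights $\omega=(\omega_1,\dots,\omega_m)$, define
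$$\Gamma_J(\omega)=\ln\det\Big(I+\sum_{i=1}^m\omega_i\phi_J(u_i)\phi_J(u_i)^\top\Big).$$
We write $\omega^2=(\omega_i^2)_i$. We will use $|PQ|_2\le|P|_1|Q|_2$, which implies $|P^2|_2^2\le N_J|P|_2^4$ when $\deg P\le J$.

**Lemma A.2.** *For $\lambda\ge1$ and $J'\ge J$:*

*(a)* $\Gamma_J(\lambda\omega)\le\Gamma_J(\omega)+N_J\ln\lambda$.

*(b)* $\Gamma_{J'}(\omega)\le(N_{J'}/N_J)\,\Gamma_J(\omega)$.

*(c)* $\Gamma_{2J}(\omega^2)\le2^{q+1}\Gamma_J(\omega)+N_{2J}\ln N_J$.

*Proof.* Part (a) follows from $I+\lambda G\preceq\lambda(I+G)$ for $G\succeq0$.

For the other parts, we factor the determinant into norms of monic polynomials, in the manner of Zaharjuta [19]. Order the monomials by the graded lexicographic order, and put
$$H_a(\omega)=\min\Big\{|P|_2^2+\sum_i\omega_iP(u_i)^2:\ P=u^a+\text{a combination of earlier monomials}\Big\}\ \ge1 .$$
Gram–Schmidt orthogonalization gives $\Gamma_J(\omega)=\sum_{|a|\le J}\ln H_a(\omega)$. Multiplication by $u^b$ preserves the order and the coefficient norm, and it does not increase $|P(u_i)|$. Hence
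$$H_{a+b}(\omega)\le H_a(\omega).\tag{6}$$

(b) Let $e_1,\dots,e_q$ be the standard basis. For $|b|=k+1$, (6) gives
$$\ln H_b\le\sum_{i:\,b_i>0}\frac{b_i}{k+1}\ln H_{b-e_i}.$$
Sum this over $b$. Each $a$ with $|a|=k$ receives total weight $\sum_i(a_i+1)/(k+1)=(k+q)/(k+1)$. This is exactly the ratio between the numbers of monomials of degree $k+1$ and of degree $k$. So the average of $\ln H_a$ over $|a|=k$ is nonincreasing in $k$. Its average over $|a|\le J$ is therefore nonincreasing in $J$.

(c) For $|b|\le2J$, let $a=\lfloor b/2\rfloor$ coordinatewise, so that $|a|\le J$. Let $P$ attain $H_a(\omega)$. Then $P^2$ is monic with leading monomial $u^{2a}$, and (6) gives
$$H_b(\omega^2)\le H_{2a}(\omega^2)\le N_J|P|_2^4+\sum_i\omega_i^2P(u_i)^4\le N_JH_a(\omega)^2 .$$
Take logarithms and sum over $b$. Each $a$ arises from at most $2^q$ indices $b$, and $\ln H_a(\omega)\ge0$. ∎

*Proof of Lemma 3.2.* Suppose that $u_1,\dots,u_m$ is sequentially $\zeta$-separated. Put
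$$V_{J,j}=I+\sum_{i<j}\omega_i\phi_J(u_i)\phi_J(u_i)^\top,\qquad E_{J,j}(\omega)=\big(\omega_j\,\phi_J(u_j)^\top V_{J,j}^{-1}\phi_J(u_j)\big)^{-1}.$$
The matrix determinant lemma gives
$$\Gamma_J(\omega)=\sum_{j=1}^m\ln\big(1+1/E_{J,j}(\omega)\big).\tag{7}$$
Minimizing a positive quadratic form under one linear constraint gives, for every $\lambda>0$,
$$E_{J,j}(\lambda\omega)=\min\Big\{\frac{|P|_2^2}{\lambda}+\sum_{i<j}\omega_iP(u_i)^2:\ \deg P\le J,\ \omega_jP(u_j)^2=1\Big\}.\tag{8}$$

*Step 1: choice of degree and weights.* Let $\tau=2^{-2^{q+3}}$ and $\nu=\tau\zeta^2/4$. Choose an integer $C_0=C_0(q,\zeta)\ge2$ with $(1+2/C_0)^q\le1+\nu/12$, and set $J=C_0n$. Then
$$N_{J+2n}/N_J\le1+\nu/12,\qquad N_{J+2n}\le N_{2J}.\tag{9}$$
The matrix $V_{J,j}$ depends only on $\omega_1,\dots,\omega_{j-1}$, and $\phi_J(u_j)\ne0$. We may therefore choose the weights one after another so that $E_{J,j}(\omega)=1$ for every $j$. By (7), $\Gamma_J(\omega)=m\ln2$.

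Let $P_j$ attain (8) with $\lambda=1$, and put $p_{ij}=\omega_iP_j(u_i)^2$. Then
$$|P_j|_2^2+\sum_{i<j}p_{ij}=1 .$$
Call $j$ *diffuse* if $p_{ij}\le\tau$ for all $i<j$, and *concentrated* otherwise. Let $m_1$ and $m_2$ count the diffuse and the concentrated indices.

*Step 2: diffuse indices.* Let $\lambda=N_J/\tau$. For diffuse $j$, use $P_j^2$ in (8), with degree $2J$ and weights $\omega^2$:
$$E_{2J,j}(\lambda\omega^2)\le\tau|P_j|_2^4+\sum_{i<j}p_{ij}^2\le\tau .$$
By (7) and Lemma A.2(a),(c),
$$m_1\ln(1/\tau)\le\Gamma_{2J}(\lambda\omega^2)\le2^{q+1}m\ln2+N_{2J}\ln(N_J^2/\tau).$$
Since $\ln(1/\tau)=2^{q+3}\ln2\ge1$, we obtain
$$m_1\le m/4+N_{2J}(1+2\ln N_J).\tag{10}$$

*Step 3: concentrated indices.* Now let $\lambda=e^{4n}$. Using $P_j$ in (8) shows that $E_{J+2n,j}(\lambda\omega)\le1$ for every $j$.

For concentrated $j$, we improve this by multiplying $P_j$ by a peaking polynomial, a standard device for Christoffel functions [14]. Take $i<j$ with $p_{ij}>\tau$. Let $g$ be the polynomial that Definition 3.1 supplies for the pair $(i,j)$, and put
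$$Q=1-\tfrac14\big(g-g(u_j)\big)^2 .$$
Then $\deg Q\le2n$ and $|Q|_1\le1+(e^n+1)^2/4\le e^{2n}$. Moreover, $Q(u_j)=1$, $Q(u_l)\in[0,1]$ for all $l<j$, and $Q(u_i)\le1-\zeta^2/4$. Using $QP_j$ in (8) gives
$$E_{J+2n,j}(\lambda\omega)\le|P_j|_2^2+\sum_{l<j}p_{lj}Q(u_l)^2\le1-\nu .$$
The $j$-th term of (7) is then at least $\ln(2+\nu)\ge\ln2+\nu/3$. By Lemma A.2(a),(b) and (9),
$$m\ln2+\frac{\nu m_2}{3}\le\Gamma_{J+2n}(\lambda\omega)\le\Big(1+\frac\nu{12}\Big)m\ln2+4nN_{2J}.$$
Hence
$$m_2\le m/4+12nN_{2J}/\nu.\tag{11}$$

Adding (10) and (11) yields $m\le2N_{2J}(1+2\ln N_J+12n/\nu)\le C_{q,\zeta}\,n^{q+1}$. ∎

### A.3 Proof of Theorem 3.1

The $2d$ caps $\{x:\pm x_i\ge d^{-1/2}\}$ cover the sphere, and subsequences inherit sequential separation. By symmetry, it suffices to treat a sequence in the cap $x_d\ge d^{-1/2}$. On this cap $x=(u,\sqrt{1-v})$, where $u\in[-1,1]^{d-1}$ and $v=\|u\|_2^2\le1-1/d$. In this proof, implied constants may also depend on $\zeta$.

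By (4) and Lemma A.1, there is $n'=O(\ln A)$ such that every $g\in\mathcal B(A)$ satisfies $\|g-g_{n'}\|_\infty\le\zeta/8$ and $|g_{n'}|_1\le A^{O(1)}$.

Let $S$ be the Taylor polynomial of $\sqrt{1-v}$ of degree $n''$. The nonconstant Taylor coefficients of $\sqrt{1-v}$ have absolute sum $1$, so $|S(v)-\sqrt{1-v}|\le(1-1/d)^{n''}$ on the cap. In $g_{n'}$, replace each power $x_d^j$ by $(1-v)^{\lfloor j/2\rfloor}S(v)^{j\bmod2}$. The result is a polynomial $P$ in $u$ with
$$\deg P\le n'+2n'',\qquad|P|_1\le2d^{\,n'/2+n''}|g_{n'}|_1,\qquad|P(u)-g_{n'}(x)|\le|g_{n'}|_1(1-1/d)^{n''}.$$
A suitable $n''=O(\ln A)$ makes the last error at most $\zeta/8$.

Thus there is an integer $n=O(\ln A)$ such that every $g\in\mathcal B(A)$ is within $\zeta/4$, on the cap, of a polynomial $P$ with $\deg P\le n$ and $|P|_1\le e^n$. If $g$ separates a pair as in Definition 3.1, then $P/2$ separates the projected pair with parameter $\zeta/4$. Lemma 3.2 with $q=d-1$ bounds the length by $O(n^d)=O(\ln^dA)$. ∎

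## B Confidence bounds from anchors

### B.1 Proof of Lemma 3.1

Let $\mathcal B_n\subset\mathcal B(B)$ consist of the functions in (3) with $A=B$ and $\vartheta_a=0$ for $|a|>n$. By (4), there is $n=O(\ln T)$ such that every element of $\mathcal B(B)$ is within $\eta/2$ of $\mathcal B_n$.

Let $\mathcal A=\{a\in\mathbb N^d:|a|\le n,\ a_d\le1\}$, so that $|\mathcal A|=O(n^{d-1})$. On the sphere we have $x_d^2=1-\sum_{i<d}x_i^2$. The monomials indexed by $\mathcal A$ therefore span all polynomials of degree at most $n$ there.

Fix $s>0$. For each $a\in\mathcal A$, take one tree whose split parameters all equal $sa$. Give the value $1$ to the leaves whose paths begin with two left turns, and $0$ to the others. This tree outputs $\psi(sa^\top x)$, where
$$\psi(z)=\chi(z)^2=\tfrac14\big(1+2\operatorname{erf}(\alpha z)+\operatorname{erf}(\alpha z)^2\big).$$
Scaling the leaf values produces every linear combination of these outputs.

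No Taylor coefficient of $\psi$ vanishes. Indeed, erf is odd, and its odd coefficients are nonzero with alternating signs. Each even coefficient of $\operatorname{erf}^2$ of positive degree is thus a nonempty sum of nonzero terms of one sign.

The set $\mathcal A$ is closed under decreasing a coordinate. For $a\in\mathcal A$, finite differences give, as $s\to0$ and uniformly on the sphere,
$$s^{-|a|}\sum_{b\le a}(-1)^{|a|-|b|}\prod_{i=1}^d\binom{a_i}{b_i}\,\psi(sb^\top x)\ \longrightarrow\ \psi^{(|a|)}(0)\,x^a .$$
So for small enough $s$, there are ensembles $h_a$ on these trees, one for each $|a|\le n$, with
$$\sup_{x\in\mathbb S^{d-1}}\sum_{|a|\le n}\big(h_a(x)-\sqrt{\beta_a}\,x^a\big)^2\le\Big(\frac{\eta}{2B}\Big)^2 .$$
Take $\mathcal F=\{\sum_a\vartheta_ah_a:\|\vartheta\|_2\le B\}$. Its leaf values are linear in $\vartheta$, so they range over an ellipsoid. By Cauchy–Schwarz, its Hausdorff distance from $\mathcal B_n$ is at most $\eta/2$. ∎

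### B.2 Proof of Lemma 3.3

Suppose that line 3 of Algorithm 1 selects a full anchor $z\in\mathcal Z_\ell$. Then $\mathcal F_{\ell+1}\ne\emptyset$, and all $h,h'\in\mathcal F_{\ell+1}$ satisfy
$$|(h-h')(x_t)|\le|(h-h')(z)|+\operatorname{dist}_\ell(x_t,z)\le\varepsilon_\ell/4+\varepsilon_\ell/16\le\varepsilon_{\ell+1}.$$
This contradicts $\ell(x_t)=\ell$ and proves the first claim. In particular, a constraint never changes once it is imposed, so each $\mathcal F_\ell$ can only shrink over time.

Let $z_1,z_2,\dots$ be the anchors of level $\ell$ in order of creation, and fix $i<j$. Each anchor has $\operatorname{wid}_\ell\le\varepsilon_\ell$ when it is created. Hence, when $z_j$ is created, $\operatorname{wid}_\ell(z_l)\le\varepsilon_\ell$ for all $l\le j$. At that moment we also have $\operatorname{dist}_\ell(z_j,z_i)>\varepsilon_\ell/16$.

Let $h,h'\in\mathcal F_\ell$ attain this distance. Choose $\tilde h,\tilde h'\in\mathcal B(B)$ within $\eta$ of them, and put $g=(\tilde h-\tilde h')/(2\varepsilon_\ell)$. Since $\varepsilon_\ell>\varepsilon_0/T=128\eta$,
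$$\|g\|_{\rm TNTK}\le\frac{T}{4\bar k},\qquad\max_{l\le j}|g(z_l)|\le\frac{\varepsilon_\ell+2\eta}{2\varepsilon_\ell}\le1,\qquad|g(z_j)-g(z_i)|\ge\frac{\varepsilon_\ell/16-4\eta}{2\varepsilon_\ell}\ge\frac1{64}.$$
Theorem 3.1 now bounds the number of anchors by $m$. ∎

### B.3 Proof of Theorem 3.2

Fix $\ell<L$ and $j\in[m]$. Let $\iota_t$ indicate that step $t$ gives a record to the $j$-th anchor of level $\ell$, and put $S_{\ell,j}=\sum_{t\le T}\iota_t\xi_t$.

The indicator $\iota_t$ is determined before $y_t$ is drawn. So for each $\lambda\in\mathbb R$, the process $\exp\big(\sum_{t'\le t}\iota_{t'}(\lambda\xi_{t'}-\lambda^2\sigma^2/2)\big)$ is a supermartingale. Lemma 3.3 gives $\sum_t\iota_t\le n_\ell$, and hence $\mathbb Ee^{\lambda S_{\ell,j}}\le e^{\lambda^2\sigma^2n_\ell/2}$. Therefore
$$\mathbb P\Big(|S_{\ell,j}|>\frac{n_\ell\varepsilon_\ell}{32}\Big)\le2\exp\Big(-\frac{n_\ell\varepsilon_\ell^2}{2048\sigma^2}\Big)\le\frac{\delta4^{\ell-L}}{m}.$$
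Let $\ell^*$ be the least level at which this event occurs for some $j$, with $\ell^*=L$ if there is none. A union bound over $j$ gives $\mathbb P(\ell^*=\ell)\le\delta4^{\ell-L}$ for $\ell<L$.

Choose $f^\circ\in\mathcal F$ with $\|f-f^\circ\|_\infty\le\eta$. We show by induction on $\ell\le\ell^*$ that $f^\circ\in\mathcal F_\ell$ at all times. This is clear for $\ell=0$. Suppose that it holds for some $\ell<\ell^*$. A record given to $z\in\mathcal Z_\ell$ at step $t$ equals
$$f^\circ(z)+\xi_t+(f-f^\circ)(x_t)+\big[(h-f^\circ)(z)-(h-f^\circ)(x_t)\big].$$
The bracket is at most $\operatorname{dist}_\ell(x_t,z)\le\varepsilon_\ell/16$ in absolute value. Every full anchor of this level thus satisfies
$$|\bar y_z-f^\circ(z)|\le\varepsilon_\ell/32+\eta+\varepsilon_\ell/16\le\varepsilon_\ell/8,$$
so $f^\circ\in\mathcal F_{\ell+1}$ at all times.

If $\ell_t(x)\le\ell^*$, then $f^\circ\in\mathcal F_{\ell_t(x)}$, which gives $0\le U_t(x)-f^\circ(x)\le\varepsilon_{\ell_t(x)}$. If $\ell_t(x)>\ell^*$, then both $f^\circ$ and the function attaining $U_t(x)$ lie in $\mathcal F_{\ell^*}$. In that case $|U_t(x)-f^\circ(x)|\le\operatorname{wid}_{\ell^*}(x)\le\varepsilon_{\ell^*}$. Replacing $f^\circ$ by $f$ yields (2). ∎

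## C Proof of Theorem 3.3

Since $x_t$ maximizes $U_t$ over $\mathcal X_t$, (2) bounds the regret of step $t$ by
$$2\varepsilon_{\ell^*}+2\eta+\varepsilon_{\ell_t(x_t)}\mathbb 1\{\ell_t(x_t)<\ell^*\}.$$
If $\ell_t(x_t)=\ell<\ell^*$, then $\mathcal F_{\ell+1}\supset\mathcal F_{\ell^*}\neq\emptyset$, so the step produces a record at level $\ell$. By Lemma 3.3, there are at most $mn_\ell$ such steps. Hence
$$R_T\le2T\varepsilon_{\ell^*}+2T\eta+m\sum_{\ell<L}n_\ell\varepsilon_\ell .$$
The sum is empty if $L=0$. Otherwise $\varepsilon_L>\varepsilon_*/2$, and
$$\sum_{\ell<L}n_\ell\varepsilon_\ell\le2\varepsilon_0+\frac{2048\sigma^2}{\varepsilon_L}\sum_{i\ge1}2^{-i}\Big(\ln\frac{2m}\delta+i\ln4\Big)\le2\varepsilon_0+\frac{4096\sigma^2}{\varepsilon_*}\ln\frac{32m}{\delta}.$$
Put $W=\sigma\sqrt{mT\ln(32m/\delta)}$. The definition of $\varepsilon_*$ now gives
$$R_T\le2T\varepsilon_{\ell^*}+3m\varepsilon_0+4096\,W,\qquad T\varepsilon_L\le\varepsilon_0+W .$$
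By Theorem 3.2, $\ell^*=L$ with probability at least $1-\delta$. The same theorem gives
$$\mathbb E\,\varepsilon_{\ell^*}\le\varepsilon_L\Big(1+\delta\sum_{i\ge1}4^{-i}2^i\Big)\le2\varepsilon_L .$$
Both claims follow from $m=O(\ln^dT)$ and $\varepsilon_0=4B\bar k$. ∎

## D Proof of Theorem 3.4

**Proof sketch.** We place $K\asymp\ln^{d-1}T$ short curves on the sphere, along which the reward has independent unknown slopes. The environment offers one point on each curve, chosen so that all offered points have nearly the same posterior mean. The best of them then exceeds this mean by about $\sqrt{\ln K}$ posterior standard deviations.

The points also move outward geometrically, which contributes a factor $\sqrt{\ln T}$. This use of geometric growth is due to Li et al. [12]. Jin [8] also tracks the total posterior precision, in a different construction.

**Lemma D.1.** *There is $C_1=C_1(d,\alpha,\mathcal D)\ge d$ such that the following holds for each integer $k\ge1$ and $K=k^{d-1}$. There are injective curves $z_1,\dots,z_K:[0,1/(4dk)]\to\mathbb S^{d-1}$ with disjoint images, and functions $g_1,\dots,g_K$, such that for all $i,j,s$,*
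$$\|g_j\|_{\rm TNTK}\le e^{C_1k},\qquad\big|g_j(z_i(s))-s\,\mathbb 1\{i=j\}\big|\le e^{C_1k}s^2 .$$

*Proof.* Let $q=d-1$, index the curves by $i\in[k]^q$, and put $v_i=i/(2dk)$. Then $\|v_i\|_2\le1/4$. Define $z_i(s)=(u,\sqrt{1-\|u\|_2^2})$ with $u=v_i+se_1$. These curves are injective and disjoint. Let
$$Q_j(u)=\prod_{l=1}^q\ \prod_{p\in[k]\setminus\{j_l\}}\frac{2dk\,u_l-p}{j_l-p},\qquad g_j(x)=(u_1-v_{j,1})\,Q_j(u)^2,$$
where $u$ consists of the first $q$ coordinates of $x$.

We have $Q_j(v_i)=\mathbb 1\{i=j\}$. So the function $s\mapsto g_j(z_i(s))$ vanishes at $0$ and has derivative $\mathbb 1\{i=j\}$ there.

Since $(j_l-1)!\,(k-j_l)!\ge(k-1)!/2^{k-1}$ and $k^{k-1}/(k-1)!\le e^k$, we have $|Q_j|_1\le(6ed)^{qk}$. Thus $\deg g_j\le2qk$ and $|g_j|_1\le2(6ed)^{2qk}$. The norm bound follows from (5). The second bound follows from Taylor's theorem, because $|\partial_{u_1}^2g_j|\le(2qk)^2|g_j|_1$ on $[-1,1]^q$. ∎

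*Proof of Theorem 3.4.* After dividing the rewards and $B$ by $\sigma$, we may assume $\sigma=1$. Throughout, $T$ is sufficiently large.

*Step 1: the environment.* Apply Lemma D.1 with $k=\lfloor\ln T/(100C_1)\rfloor$, so that $K\le e^{C_1k}\le T^{0.01}$. Put
$$\mu=T^{-0.05},\qquad\lambda=\frac{\ln T}{100\,T},\qquad\rho_t=\big(\lambda KT^{0.2}e^{\lambda t}\big)^{1/2}.$$
Since $\lambda\le T^{-0.99}$ and $e^{\lambda T}=T^{0.01}$, we have $\rho_t^2\le T^{-0.77}$ for $t\le T$. Define
$$\mathcal S_t=\{j\rho_t/T:\ j\in\mathbb N,\ T/2\le j\le2T\},\qquad\mathcal X=\{z_i(s):\ i\in[K],\ t\in[T],\ s\in\mathcal S_t\}.$$
All these values of $s$ lie in $[0,1/(4dk)]$, and $|\mathcal X|\le2KT^2\le T^3$.

At step $t$, the environment offers $\mathcal X_t=\{z_i(s_{t,i}):i\in[K]\}$. Let $I_t$ be the index that the learner chooses. To select $s_{t,i}$, the environment computes
$$\Lambda_{t,i}=T^{0.2}+\sum_{t'<t:\,I_{t'}=i}s_{t',i}^2,\qquad\hat\theta_{t,i}=\Lambda_{t,i}^{-1}\Big(T^{0.2}\mu+\sum_{t'<t:\,I_{t'}=i}s_{t',i}\,y_{t'}\Big),$$
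and takes the least $s\in\mathcal S_t$ that minimizes $|s\hat\theta_{t,i}-\mu\rho_t|$.

If $|\hat\theta_{t,i}-\mu|\le\mu/3$, then $\mu\rho_t/\hat\theta_{t,i}\in[3\rho_t/4,3\rho_t/2]$. This value is within $\rho_t/T$ of $\mathcal S_t$, so
$$|s_{t,i}\hat\theta_{t,i}-\mu\rho_t|\le1/T.\tag{12}$$

*Step 2: an idealized model.* Fix an algorithm. Draw $\theta_1,\dots,\theta_K$ independently from $\mathcal N(\mu,T^{-0.2})$, and run the interaction with rewards $y_t=\theta_{I_t}s_{t,I_t}+\xi_t$.

The action sets and the choices depend on $\theta$ only through past rewards. Given those rewards and the learner's random seed, the $\theta_i$ are therefore independent with laws $\mathcal N(\hat\theta_{t,i},1/\Lambda_{t,i})$.

Let $\mathcal E_1$ be the event that all $\hat\theta_{t,i}$ and all $\theta_i$ are within $\mu/3$ of $\mu$. For each $i$, the sequence $(\hat\theta_{1,i},\dots,\hat\theta_{T,i},\theta_i)$ is a martingale starting at $\mu$. Kolmogorov's maximal inequality gives
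$$\mathbb P(\mathcal E_1^c)\le9KT^{-0.2}/\mu^2\le9T^{-0.09}.$$

Next, using $e^\lambda-1\ge\lambda$,
$$\sum_i\Lambda_{t,i}\le KT^{0.2}+4\sum_{t'<t}\rho_{t'}^2\le5\rho_t^2/\lambda .$$
So at least $K/2$ indices satisfy $\Lambda_{t,i}\le10\rho_t^2/(\lambda K)$. Put $Z_{t,i}=s_{t,i}(\theta_i-\hat\theta_{t,i})$. Under the conditioning above, which also fixes $I_t$, the $Z_{t,i}$ are independent centered Gaussians. Because $s_{t,i}\ge\rho_t/2$, at least $K/2$ of them have variance at least $\lambda K/40$.

Let $\Delta=\sqrt{\lambda K\ln K/40}$. Call step $t$ *costly* if $Z_{t,I_t}\le0$ and $Z_{t,i}\ge\Delta$ for some $i$. For large $K$, a standard Gaussian exceeds $\sqrt{\ln K}$ with probability at least $K^{-3/4}$. Each step is thus costly with probability at least
$$\tfrac12-\exp\big(-\tfrac12K^{1/4}\big)\ge\tfrac25 .$$
Let $\mathcal E_2$ be the event that at least $T/5$ steps are costly. The fraction of costly steps lies in $[0,1]$ and has mean at least $2/5$, so $\mathbb P(\mathcal E_2)\ge1/4$.

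By averaging over $\theta$, there is a fixed $\theta\in[2\mu/3,4\mu/3]^K$ under which $\mathcal E_1\cap\mathcal E_2$ has probability at least $1/4-9T^{-0.09}$.

*Step 3: transfer to the RKHS.* For this $\theta$, let $f=\sum_j\theta_jg_j$. Lemma D.1 gives $\|f\|_{\rm TNTK}\le2\mu Ke^{C_1k}\le2T^{-0.03}\le B$. It also gives, for all $z_i(s)\in\mathcal X$,
$$|f(z_i(s))-\theta_is|\le2T^{-0.03}s^2\le8T^{-0.8}.\tag{13}$$

Compare the laws of the seed and the trajectory under $f$ and under the idealized model with this $\theta$. By the chain rule and (13), their Kullback–Leibler divergence is at most $32T^{-0.6}$. By Pinsker's inequality, their total variation distance is at most $4T^{-0.3}$. With $\theta$ fixed, the event $\mathcal E_1\cap\mathcal E_2$ depends only on the trajectory. It therefore has probability at least $1/5$ under $f$.

On this event, (12) and (13) show that each costly step has regret at least
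$$\Delta-2/T-16T^{-0.8}\ge\Delta/2,$$
where we used $\Delta\ge T^{-1/2}$. All other steps have nonnegative regret. Hence
$$R_T\ge\frac{T\Delta}{10}=\frac1{10}\sqrt{\frac{TK\ln T\,\ln K}{4000}} .$$
Since $K=\Theta(\ln^{d-1}T)$ and $d\ge2$, this is at least $c\sqrt{T\ln^dT\,\ln\ln T}$. ∎
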